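# The Minimax Value of Low-Fidelity Models in Gaussian Process Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate models are used in controller tuning to save experiments on the true system. We determine how many they save on large domains. We consider a known, centered, auto-regressive Gaussian prior on $N$ points with $p$ fidelities that share a kernel, observed with noise no larger than the magnitude of the expected minimum. Fidelity $i$ contributes a fraction $s_i$ of the variance and may be evaluated $N^{\tau_i+o(1)}$ times, where $1\ge\tau_1\ge\dots\ge\tau_p\ge0$. As $N\to\infty$, the fraction of the expected minimum that can be attained for every kernel is exactly
$$\max\Big\{\sum_i a_i\sqrt{s_i}\ :\ \sum_{j\ge i}a_j^2\le\tau_i\text{ for all }i\Big\}.$$
In particular, a simulator that explains a fraction $q$ of the variance reduces the worst-case number of experiments needed for a near-optimal value from $N^{1+o(1)}$ to $N^{1-q+o(1)}$. No smoothness, stationarity or independence across points is assumed. We also give an upper bound for unequal kernels, and a condition under which all experiments are safe with high probability.

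## I. Introduction

A controller is usually tuned with more than one source of information. Experiments on the plant are accurate but costly, and some are dangerous. A design model is cheap but imperfect. When there are many gains, the candidate controllers are far too numerous to test. We study how much of this search a model of a given quality can take over.

The linear auto-regressive (AR-1) model [2] describes the true cost as a scaled low-fidelity Gaussian process (GP) plus an independent error GP. Lau, Srivastava and Bopardikar [1] combine it with SafeSlope, a variant of SafeOpt [3], and show that a better model lowers a bound on the information gain [4]. Their search time also contains the size of the reachable set as a factor, and their analysis does not reduce this factor. They leave open the design of a search that chooses which fidelity to evaluate.

Other multi-fidelity guarantees are stated through information gains [5]–[7], or through local smoothness and a bound on the bias [8]. These quantities are most informative when the domain is small relative to the length scale.

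For large domains and a single fidelity, Wüthrich, Schölkopf and Krause [9] proved a sharp law. For every centered GP on $N$ points, $N^\tau$ noise-free evaluations attain a fraction $\sqrt\tau-o(1)$ of the expected optimum, and independent values show that this cannot be improved. We know of no counterpart for several fidelities and arbitrary kernels.

With independent values, the multi-fidelity problem is an elementary extreme-value calculation: each fidelity passes a shortlist to the next. The resulting formula is the one for the ground state of the generalized random energy model [10], [11]. Correlations across points are the difficulty. They can make the necessary shortlist much longer, as we show in Section III-A.

Our main contributions are as follows.

1) For AR-1 priors with a common kernel, we find the asymptotic minimax value of any allocation of evaluations among any fixed number of fidelities (Theorems 3.2 and 3.3). This extends the law of [9]. It also settles, at the level of worst-case exponents, how a search should divide its effort among fidelities.

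2) We give an algorithm, Sieve, for arbitrary and unequal kernels (Theorem 3.1). For additive accuracy $\epsilon\sqrt{\log N}$ at unit variance, its cost is controlled by how far each error GP shifts when the location of the minimizer is revealed. With a good enough simulator, it keeps every experiment safe at the same cost (Corollary 3.2).

## II. Problem Overview

### A. Motivating Scenario

As in [1], a point $x$ is a vector of $n$ gains on a grid with $r$ values per axis, so that $N=r^n$. The function $f(x)$ is a closed-loop cost, measured relative to a nominal level. Models of increasing accuracy approximate $f$. We treat the costs as black boxes with a Gaussian prior, and we use no other property of the plant.

### B. Multi-Fidelity Gaussian Processes

Let $|\mathcal X|=N$ and $L=\log N$. After the known, nonzero AR-1 scaling constants are absorbed into the lower fidelities, the model reads
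$$f_i=\delta_0+\delta_1+\dots+\delta_i,\qquad f=f_p. \tag{1}$$
The $\delta_i$ are independent GPs with known, possibly singular, kernel matrices $k_i$. We write $k=\sum_{i=0}^pk_i$.

The process $f_0=\delta_0$ is observed everywhere at no cost. It may have any known mean, and it may be zero. The processes $\delta_1,\dots,\delta_p$ are centered. An evaluation of fidelity $i\ge1$ returns $f_i(x)$ plus independent $\mathcal N(0,\xi^2)$ noise, with $\xi\ge0$ known. The multi-fidelity algorithm of [1], which simulates the entire grid first, corresponds to $p=1$.

Let $x^*$ be the minimizer of $f$, with ties broken by a fixed order, and let $m=\mathbb E f(x^*)$.

We say that the prior has a *common kernel* with shares $s=(s_1,\dots,s_p)$ if $f_0=0$ and $k_i=s_ik$, where $s_i>0$ and $\sum_is_i=1$. In this case $m\le0$, and we exclude the trivial case $m=0$.

### C. Problem Statement

A policy adaptively chooses points and fidelities, possibly at random, and returns a point $\hat x$. Given $N^{\tau_i}$ evaluations of each fidelity $i$, we ask how large a ratio $\mathbb Ef(\hat x)/m$ can be guaranteed for every kernel. Given a safety barrier $h$, we also ask when every evaluation of the true system can satisfy $f(x)\le h$.

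## III. Algorithms and Main Results

We first explain why shortlists fail. We then describe Sieve and state its guarantees.

### A. Shortlisting

Suppose that $p=1$, $k_0=qk$ and $k_1=(1-q)k$. If $k=I$, testing the $N^{1-q+o(1)}$ points with the best simulated values finds a near-optimal point.

Now let $\mathcal X=\{\pm1\}^n$ and $f(x)=\langle\sqrt q\,G+\sqrt{1-q}\,G',x\rangle$. Here $G$ and $G'$ are independent standard Gaussian vectors, and the simulator reveals $G$. Suppose that $\hat x$ belongs to a list of $M$ points determined by $G$, and that $\mathbb Ef(\hat x)/m\to1$. Then $\hat x$ and $x^*$ differ in $o(n)$ coordinates on average, so Fano's inequality gives
$$\log M\ge H(x^*\mid G)-o(n).$$
Given $G$, the coordinates of $x^*$ are independent. Each coordinate with $|G_j|\le\sqrt{1-q}$ has entropy bounded below by a constant. Hence $M\ge N^{c_0\sqrt{1-q}-o(1)}$ for an absolute constant $c_0>0$. For $q$ near one, this exponent is much larger than $1-q$.

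In this example, $n$ experiments would determine the error. A general kernel mixes components that can be learned cheaply with components that must be searched. Sieve separates the two.

### B. The Sieve Algorithm

Scale $f$ so that $k(x,x)\le1$ and $\xi\le1$. Write $\delta_i-\mathbb E\delta_i=k_i^{1/2}D_i$ with independent standard Gaussian vectors $D_i$, and stack $D=(D_1,\dots,D_p)$. For $u\in\mathbb R^{pN}$, let $u^i$ be its orthogonal projection onto block $i$. Then there are vectors $d_x$ with $\|d_x\|\le1$ and
$$\delta_i(x)=\langle D,d_x^i\rangle,\qquad f(x)=f_0(x)+\langle D,d_x\rangle .$$

If $\mathbb P(x^*=x)>0$, define
$$b_x=\mathbb E[D\mid x^*=x],\qquad \mathcal E_i(x)=\tfrac12\|b_x^i\|^2 .$$
Thus $2\mathcal E_i(x)$ is the squared norm of $\mathbb E[\delta_i\mid x^*=x]$ in the reproducing kernel Hilbert space of $k_i$.

The inputs of Sieve are an accuracy $\epsilon\in(0,1)$, exponents $2\ge\tau_1\ge\dots\ge\tau_p\ge0$, and a level $c\in\mathbb R\cup\{\infty\}$ used for safety. Let
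$$\mathcal X_0=\Big\{x:\ \mathbb P(x^*=x)>0,\ \sum_{j\ge i}\mathcal E_j(x)\le\tau_iL\ \text{ for } i=1,\dots,p\Big\}.$$
We use the constants
$$\kappa=\frac\epsilon8,\qquad \gamma=\frac{\epsilon^2}{6000p^2},\qquad J=\lceil\gamma^{-2}\rceil,\qquad T=\Big\lceil\frac{4(J+6)}\epsilon\Big\rceil,$$
$$\eta_T=\frac\gamma{12},\qquad \eta_t=\frac{\gamma\,\eta_{t+1}^2}{56T^2}\quad(0\le t<T).$$
Set $w=L/T^2$ and $\chi(y)=\min\{1,\max\{0,2-y\}\}$.

Each point has an *activity* $\theta_t(x)\in[0,1]$, starting from
$$\theta_0(x)=\mathbf 1[x\in\mathcal X_0]\ \chi\Big(1+\frac{f_0(x)-c}{\gamma\sqrt L}\Big).$$
Steps 1–4 define an *oracle run* for $t=0,\dots,T$, in which $D$ is known. Its only role in the algorithm is to define certain deterministic vectors. Step 5 describes the actual policy.

**Step 1:** Sampling weights increase from round to round, and are negligible at inactive points:
$$\omega_t(x)=N^{t/T-1-4(1-\theta_t(x))},\qquad B_t=\sum_{l\le t}\sum_{i=1}^p\sum_xN^{\tau_i}\omega_l(x)\,d_x^i(d_x^i)^{\top}.$$

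**Step 2:** We average posterior covariances over a wide range of noise levels:
$$R_t=\frac1w\int_{3tw}^{(3t+1)w}(I+e^yB_t)^{-1}dy,\qquad r_t(x)=\mathbb E[R_td_x\mid x^*=x]. \tag{2}$$
The vector $r_t(x)$ is deterministic. It predicts the part of $d_x$ that will still be unknown in round $t$ if $x$ is the minimizer. Points outside $\mathcal X_0$ stay inactive, and we set $r_t(x)=0$ for them.

**Step 3:** For $x\in\mathcal X_0$, an optimistic index replaces that part by a bound on its mean contribution:
$$\ell_t(x)=f_0(x)+\langle D,d_x-r_t(x)\rangle-\sum_i\|b_x^i\|\,\|r_t^i(x)\|. \tag{3}$$

**Step 4:** A point stays active if the prediction is accurate, its index is competitive, and something remains to be learned:
$$\theta_{t+1}(x)=\theta_t(x)\ \chi\Big(\frac{\|R_td_x-r_t(x)\|}{\eta_t}\Big)\ \chi\Big(\frac{\ell_t(x)-m}{\gamma\sqrt L}\Big)\ \mathbf 1[\|r_t(x)\|\ge\kappa]. \tag{4}$$
We call the two $\chi$ factors the *gate* and the *test*. A factor is *open* if it is positive.

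**Step 5:** The *real run* follows the same recursion with the same vectors $r_t(x)$. Its quantities carry hats. In round $t$, before Step 3, it forms for each $i$ the target precisions
$$u_{t,i}(x)=\mathbf 1[\theta_0(x)>0]\ e^{(3t+2)w}N^{\tau_i}\sum_{l\le t}\hat\omega_l(x). \tag{5}$$
It rounds them by Lemma A.2 to precisions $n_{t,i}(x)$, using a fixed selection rule.

Wherever $n_{t,i}(x)>0$, it observes $\delta_i(x)$ with noise variance $1/n_{t,i}(x)$. To do so, it averages $\lceil2n_{t,i}(x)\rceil$ measured differences $f_i(x)-f_{i-1}(x)$, adds noise if necessary, and discards the raw measurements.

Given $f_0$ and these observations through round $t$, the law of $D$ is $\mathcal N(\hat D_t,\Gamma_t)$, with $\Gamma_t$ block diagonal. The real run uses $\hat D_t$ in place of $D$ in (3). We write $\mu_t(x)=f_0(x)+\langle\hat D_t,d_x\rangle$.

> **Algorithm 1: Sieve**
> 1. Compute $m$, $b_x$ and $r_t(x)$ from the prior. Set $\hat\theta_0=\theta_0$.
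> 2. For $t=0,\dots,T$: compute $\hat\omega_t$, $\hat B_t$ and $\hat R_t$; sample the batch given by (5); update $\hat D_t$, $\Gamma_t$ and $\hat\theta_{t+1}$.
> 3. Return a minimizer $\hat x$ of $\mu_T(x)+2\sqrt L\,\|\Gamma_T^{1/2}d_x\|$.
>
> If a batch would take the number of evaluations of some fidelity $i$ above $N^{\tau_i+\epsilon}$, stop and return any point.

### C. Theoretical Results

**Theorem 3.1 (Sieve Guarantees).** *For every $p$ and $\epsilon\in(0,1)$ there is an $N_0$ such that the following holds for $N\ge N_0$. Consider any prior (1) with $k(x,x)\le v^2$ and $\xi\le v$, any exponents $2\ge\tau_1\ge\dots\ge\tau_p\ge0$, and any level $c$.*

- *Sieve evaluates fidelity $i$ at most $N^{\tau_i+\epsilon}$ times, and only at points with $f_0(x)\le c+\epsilon v\sqrt L$.*
- *Its output satisfies*
$$\mathbb P\big(f(\hat x)>f(x^*)+\epsilon v\sqrt L,\ \ x^*\in\mathcal X_0,\ \ f_0(x^*)\le c\big)\le\epsilon .$$

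The number of batches depends only on $p$ and $\epsilon$. The condition $x^*\in\mathcal X_0$ follows from a comparison of kernels.

**Corollary 3.1 (Unequal Kernels).** *Suppose that $k(x,x)\le v^2$, $\xi\le v$, and $k_i+\dots+k_p\preceq\tau_ik$ for all $i\ge1$, where $1\ge\tau_1\ge\dots\ge\tau_p\ge0$. For $N\ge N_0(p,\epsilon)$, there is a policy that satisfies the first point of Theorem 3.1 and has $f(\hat x)\le f(x^*)+\epsilon v\sqrt L$ with probability at least $1-\epsilon-\mathbb P(f_0(x^*)>c)$.*

*Proof:* Let $\Xi=(D_0,D)$ and $\beta=\mathbb E[\Xi\mid x^*=x]$. Jensen's inequality gives
$$e^{\|\beta\|^2}\le\mathbb E[e^{\langle\beta,\Xi\rangle}\mid x^*=x]\le e^{\|\beta\|^2/2}/\mathbb P(x^*=x).$$
Since $\mathbb E[D_i\mid f]=k_i^{1/2}k^+(f-\mathbb Ef)$, the blocks of $\beta$ are $k_i^{1/2}z$ for a single vector $z$. Therefore
$$\sum_{j\ge i}\mathcal E_j(x)\le\tfrac12\tau_iz^\top kz=\tfrac12\tau_i\|\beta\|^2\le\tau_i\log\frac1{\mathbb P(x^*=x)}.$$
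The points with $\mathbb P(x^*=x)<N^{-1-\epsilon/2}$ have total probability at most $N^{-\epsilon/2}$. Apply Theorem 3.1 with exponents $(1+\epsilon/2)\tau_i$ and accuracy $\epsilon/2$. ∎

We now state the main result. For $1\ge\tau_1\ge\dots\ge\tau_p\ge0$, define
$$V(s,\tau)=\max\Big\{\sum_{i=1}^pa_i\sqrt{s_i}\ :\ \sum_{j\ge i}a_j^2\le\tau_i\ \text{ for } i=1,\dots,p\Big\}. \tag{6}$$

**Theorem 3.2 (Guarantee for Every Kernel).** *For all shares $s$ and $\epsilon\in(0,1)$ there is an $N_0$ such that the following holds for $N\ge N_0$. For every common-kernel prior with shares $s$, every noise level $\xi\le|m|$ and every $\tau$, some policy evaluates each fidelity $i$ at most $N^{\tau_i+\epsilon}$ times and achieves*
$$\mathbb Ef(\hat x)/m\ \ge\ V(s,\tau)-\epsilon .$$

**Theorem 3.3 (Matching Limit).** *Fix $s$ and $\tau$. Consider common-kernel priors with $N\to\infty$, $k(x,x)=1$ and spectral norm $\|k\|=N^{o(1)}$. Any policies that evaluate each fidelity $i$ at most $N^{\tau_i+o(1)}$ times satisfy*
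$$\limsup\ \mathbb Ef(\hat x)/m\ \le\ V(s,\tau),$$
*even when there is no noise.*

Together, these theorems identify $V$ as the minimax value. The worst case is an ordinary one. Matérn and squared exponential kernels with a fixed length scale on $\{1,\dots,r\}^n$ have bounded row sums, so they satisfy Theorem 3.3 as $r\to\infty$ with $n$ fixed. For $p=1$ we recover $V=\sqrt{\tau_1}$, the law of [9].

**Remark 3.1.** By the Cauchy–Schwarz inequality, $V=1$ exactly when $\tau_i\ge s_i+\dots+s_p$ for every $i$. The exponent needed at a fidelity is therefore the fraction of variance that the cheaper fidelities leave unexplained. Suppose one evaluation of fidelity $i$ costs $N^{c_i}$, with $c_1\le\dots\le c_p$. Then the worst-case cost of a ratio tending to one has exponent $\max_i(c_i+s_i+\dots+s_p)$.

Our last result adds safety, using the symmetry of the error GP.

**Corollary 3.2 (Safe Experiments).** *Let $p=1$, let $f_0$ be centered, and let $k_0=qk$ and $k_1=(1-q)k$. Suppose that $k(x,x)\le v^2$, $\xi\le v$ and $h\ge(2q-1)m+\epsilon v\sqrt L$. For $N\ge N_0(\epsilon)$, some policy makes at most $N^{1-q+\epsilon}$ experiments such that, with probability at least $1-\epsilon$, all of them satisfy $f(x)\le h$ and $f(\hat x)\le f(x^*)+\epsilon v\sqrt L$.*

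*Proof:* Put $\Delta=\epsilon v\sqrt L/5$ and $c=qm+\Delta$. The process $f_0-qf$ is independent of $f$ and has variance at most $v^2$. Also $\operatorname{Var}f(x^*)\le v^2$. Hence $f_0(x^*)\le c$ with probability $1-o(1)$. Apply Corollary 3.1 with accuracy $\epsilon/5$.

The process $f_0-\delta_1$ has the law of $f$, so with probability $1-o(1)$ it is at least $m-\Delta$ everywhere. Every evaluated point then satisfies
$$f=2f_0-(f_0-\delta_1)\le2(c+\Delta)-m+\Delta\le h.\qquad∎$$

No initial safe set or Lipschitz constant is used.

## IV. Numerical Illustration

For two fidelities with $s=(q,1-q)$, formula (6) becomes
$$V=\begin{cases}\sqrt{q(\tau_1-\tau_2)}+\sqrt{(1-q)\tau_2},&\tau_2\le(1-q)\tau_1,\\ \sqrt{\tau_1},&\text{otherwise.}\end{cases}$$
The table lists these limiting values when the whole grid can be simulated ($\tau_1=1$). They are computed from the formula and are not simulation results.

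| | $\tau_2=0$ | $\tau_2=0.1$ | $\tau_2=0.2$ | $\tau_2=0.5$ |
|---|---|---|---|---|
| no simulator | 0 | 0.316 | 0.447 | 0.707 |
| $q=0.5$ | 0.707 | 0.894 | 0.949 | 1 |
| $q=0.8$ | 0.894 | 0.990 | 1 | 1 |

On a grid with $r^n$ points, the simulator in effect removes $qn$ of the $n$ gains from the search on the true system.

## V. Discussion and Extensions

### A. Continuous Domains

Theorem 3.2 uses no geometry. For a continuous GP on a compact domain, it applies to any sufficiently large finite subset. If that subset retains a fraction $1-\epsilon$ of the expected minimum, the guaranteed ratio is at least $V-2\epsilon$, with $N$ the size of the subset.

### B. Limitations

The results determine exponents. The value of $N_0$ given by our proof is astronomically large, and Sieve needs the exact prior and expectations under it. It establishes what is achievable and is not a practical tuning method. The guarantees concern near-optimal values, not identification of the exact minimizer. Kernels outside Theorem 3.3 can be much easier than the worst case, and we do not claim that Theorem 3.1 is tight for each prior.

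## VI. Conclusion

For AR-1 priors with a common kernel, we determined the large-domain minimax value of every allocation of evaluations among fidelities. Correlations across points can defeat shortlisting, but an adaptive policy still attains the exponents of independent candidates. Open problems include useful finite-sample bounds, unknown priors, and the optimal exponent for each individual kernel.

## References

[1] E. Lau, V. Srivastava and S. D. Bopardikar, "A multi-fidelity Bayesian approach to safe controller design," arXiv:2304.11023, 2023.

[2] M. C. Kennedy and A. O'Hagan, "Predicting the output from a complex computer code when fast approximations are available," *Biometrika*, 2000.

[3] Y. Sui, A. Gotovos, J. Burdick and A. Krause, "Safe exploration for optimization with Gaussian processes," *ICML*, 2015.

[4] N. Srinivas, A. Krause, S. Kakade and M. Seeger, "Information-theoretic regret bounds for Gaussian process optimization in the bandit setting," *IEEE Trans. Inf. Theory*, 2012.

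[5] K. Kandasamy, G. Dasarathy, J. Oliva, J. Schneider and B. Póczos, "Multi-fidelity Gaussian process bandit optimisation," *JAIR*, 2019.

[6] J. Song, Y. Chen and Y. Yue, "A general framework for multi-fidelity Bayesian optimization with Gaussian processes," *AISTATS*, 2019.

[7] M. Lu, J. E. Aguilar Escamilla, H. Wang and Y. Lin, "A fused Gaussian process bandit framework for multi-fidelity Bayesian optimization," arXiv:2611.32092, 2026.

[8] C. Fiegel, V. Gabillon and M. Valko, "Adaptive multi-fidelity optimization with fast learning rates," arXiv:2604.16239.

[9] M. Wüthrich, B. Schölkopf and A. Krause, "Regret bounds for Gaussian-process optimization in large domains," *NeurIPS*, 2021.

[10] B. Derrida and E. Gardner, "Solution of the generalised random energy model," *J. Phys. C*, 1986.

[11] E. Bolthausen and N. Kistler, "On a nonhierarchical version of the generalized random energy model," *Ann. Appl. Probab.*, 2006.

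[12] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems," *J. Funct. Anal.*, 1976.

[13] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[14] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[15] R. V. Kadison, "A generalized Schwarz inequality and algebraic invariants for operator algebras," *Ann. of Math.*, 1952.

[16] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Related Fields*, 2020.

## Appendix

We use three standard results.

**(F1)** [12] A standard Gaussian vector conditioned on a convex set of positive probability satisfies $\operatorname{Var}\phi\le\mathbb E\|\nabla\phi\|^2$ for Lipschitz $\phi$. The event $\{x^*=x\}$ is convex in $\Xi=(D_0,D)$. Without conditioning, the inequality gives $\operatorname{Var}f(x^*)\le\max_xk(x,x)$.

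**(F2)** [13, Ch. 7] The expected maximum of a centered GP is monotone in the variances of its increments (Sudakov–Fernique). It is also at least $C^{-1}\varrho\sqrt{\log\mathcal N(\varrho)}$, where $\mathcal N(\varrho)$ is the covering number in the canonical metric and $C$ is absolute (Sudakov).

**(F3)** [14, Thm. 1.1] Suppose independent positive semidefinite $N\times N$ matrices have norms at most $\varrho$ and means that sum to $I$. Then their sum lies between $I/2$ and $2I$ with probability at least $1-2Ne^{-1/(8\varrho)}$.

The proof of Theorem 3.1 has two parts. First, given $x^*$, the unlearned part of $d_{x^*}$ is almost deterministic, so the minimizer passes every gate and test. Second, the active points never have large total weight, since they would otherwise produce a value of $f$ well below $m$. The idea of removing large correlations by a limited number of observations is familiar from measure decompositions such as [16].

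We begin with three general lemmas. The first rests on a form of Kadison's inequality [15].

**Lemma A.1 (Stability).** *Let $B=\sum_j\omega_jz_jz_j^\top$ with fixed vectors $z_j$ and weights $\omega_j>0$. Let $R$ be the average of $(I+e^yB)^{-1}$ over $y$ in a fixed interval of length $w$.*

*(i) Changing each $\log\omega_j$ by at most $\Lambda$ changes $R$ by at most $\Lambda/w$ in norm.*

*(ii) If each $\log\omega_j$ is a $\Lambda$-Lipschitz function of $\Xi$, then $\sum_a\|\partial_{\Xi_a}R\,u\|^2\le\Lambda^2\|u\|^2/w^2$ almost everywhere, for every fixed $u$.*

*Proof:* We have $\partial R/\partial\log\omega_j=-E_j/w$, where
$$E_j=\int e^y\omega_j(I+e^yB)^{-1}z_jz_j^\top(I+e^yB)^{-1}dy\succeq0,\qquad\sum_jE_j=\int e^yB(I+e^yB)^{-2}dy\preceq I.$$
For a unit vector $u'$ and real numbers $c_j$, the Cauchy–Schwarz inequality gives
$$\Big\langle u',\sum_jc_jE_ju\Big\rangle^2\le\sum_j\langle u',E_ju'\rangle\ \sum_jc_j^2\langle u,E_ju\rangle\le\sum_jc_j^2\langle u,E_ju\rangle .$$
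Hence $\|\sum_jc_jE_ju\|^2\le\sum_jc_j^2\langle u,E_ju\rangle$. Integrating along a segment of log-weights proves (i). Taking $c_j=\partial_{\Xi_a}\log\omega_j$ and summing over $a$ proves (ii). ∎

**Lemma A.2 (Rounding).** *Let $N$ be large, let $z_x\in\mathbb R^N$ have norm at most one, and let $A=\sum_xu(x)z_xz_x^\top$ with $u\ge0$. There is a function $n\ge0$, vanishing wherever $u$ does, such that $P=\sum_xn(x)z_xz_x^\top$ satisfies*
$$\tfrac12(A+I/L)\preceq P+I/L\preceq2(A+I/L),\qquad\sum_x\lceil2n(x)\rceil\le36L^2\sum_xu(x).$$

*Proof:* Let $n_0=1/(16L^2)$. If $u(x)\ge n_0$, set $n(x)=u(x)$. Otherwise, independently set $n(x)=n_0$ with probability $u(x)/n_0$, and $n(x)=0$ with the remaining probability.

After conjugation by $(A+I/L)^{-1/2}$, the random summands have norm at most $1/(16L)$. The deterministic summands, including $I/L$, can be split into pieces of this size. By (F3), the matrix inequalities fail with probability at most $2/N$.

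Also $\lceil2n(x)\rceil\le18L^2n(x)$. By Markov's inequality, the count fails with probability at most $1/2$. Some outcome therefore has both properties. ∎

**Lemma A.3 (Screening).** *Fix $\gamma\in(0,1)$. Let unit vectors $z_x$ have weights $\omega(x)$ with total $W$, and suppose that $\sum_x\omega(x)z_xz_x^\top\preceq\lambda I$. Let $M\le\gamma^4W/(4\lambda)$ be an integer, and let $Z$ be standard Gaussian. Then the set*
$$A=\{x:\langle Z,z_x\rangle\le-(1-\gamma)\sqrt{2\log M}\}$$
*has weight at least $W/(4M)$ with probability tending to one as $M\to\infty$, uniformly in the vectors and weights.*

*Proof:* Draw $M$ points from $\omega/W$, independently of each other and of $Z$. Call a pair bad if its inner product exceeds $\gamma^2$. Each pair is bad with probability at most $\lambda/(W\gamma^4)\le1/(4M)$. Call the sample good if it has at most $M/2$ bad pairs. This has probability at least $3/4$.

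A good sample contains at least $M/2$ vectors with no bad pair. By (F2), their expected minimum is at most $-\sqrt{1-\gamma^2}\,(1-o(1))\sqrt{2\log M}$. By (F1), the minimum has variance at most one. So the probability that the sample is good and misses $A$ is $o(1)$.

On the other hand, given any $Z$ for which $A$ has weight below $W/(4M)$, that probability is at least $1/2$. ∎

We now analyze the real run without its stopping rule, with $v=1$. Until the end of the proof of Theorem 3.1, constants and $o(1)$ terms depend only on $p$ and $\epsilon$, and $N$ is large.

**Lemma A.4.** *We have $\Gamma_t^{-1}\succeq\frac14(I+e^{(3t+2)w}\hat B_t)$. Moreover,*
$$\|\Gamma_t^{1/2}(I-\hat R_t)\|=o(1),\qquad\|(I-\Gamma_t)^{1/2}\hat R_{t+1}\|=o(1),$$
*where the second estimate is for $t<T$.*

*Proof:* Write $A_t=e^{(3t+2)w}\hat B_t$, and note that $e^{(3t+2)w}\le N^{5/T}$. Points with $\theta_0(x)=0$ have weights at most $N^{-4}$. They contribute at most $(T+1)N^{5/T-1}I\preceq I$ to $A_t$.

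We have $\Gamma_t^{-1}=I+\sum_{l\le t}P_l$, where $P_l$ is the precision matrix of batch $l$. Lemma A.2, applied in each block, gives the first claim. It also gives
$$I-\Gamma_t\preceq\sum_{l\le t}P_l\preceq(T+1)(I/L+2A_t).$$

On an eigenvector of $\hat B_t$ with eigenvalue $\lambda$, the eigenvalue of $I-\hat R_t$ is at most $\min\{1,e^{(3t+1)w}\lambda\}$. Hence $\|\Gamma_t^{1/2}(I-\hat R_t)\|^2\le4e^{-w}$.

On an eigenvector of $\hat B_{t+1}$ with eigenvalue $\lambda$, the eigenvalue of $\hat R_{t+1}$ is at most $(1+e^{(3t+3)w}\lambda)^{-1}$. Since $\hat B_t\preceq\hat B_{t+1}$, we obtain $\|(I-\Gamma_t)^{1/2}\hat R_{t+1}\|^2\le(T+1)(1/L+2e^{-w})$. ∎

Let $\mathcal G$ be the event that, for all $t$, $x$ and $i$,
$$|\langle D-\hat D_t,u\rangle|\le2\sqrt L\,\|\Gamma_t^{1/2}u\|\quad\text{for }u\in\{d_x,\ d_x^i,\ d_x-r_t(x)\}, \tag{7}$$
$$\langle\hat D_t,r_t(x)\rangle\le2\gamma\sqrt L+\frac{\sqrt L}{2\gamma}\|(I-\Gamma_t)^{1/2}r_t(x)\|^2. \tag{8}$$
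Each instance of (7) fails with probability at most $2N^{-2}$. For a deterministic $u$, the variable $\exp(\langle\hat D_t,u\rangle-\frac12u^\top(I-\Gamma_t)u)$ is a conditional expectation of $\exp(\langle D,u\rangle-\frac12\|u\|^2)$, so it has mean one. Taking $u=\sqrt L\,r_t(x)/\gamma$ shows that each instance of (8) fails with probability at most $N^{-2}$. Thus $\mathbb P(\mathcal G)=1-o(1)$.

If the real gate of $x$ is open in round $t$, then $\|\hat R_td_x-r_t(x)\|\le2\eta_t$. Lemma A.4 then gives
$$\|\Gamma_t^{1/2}(d_x-r_t(x))\|\le3\eta_t,\qquad\text{and on }\mathcal G,\quad|\hat\ell_t(x)-\ell_t(x)|\le6\eta_t\sqrt L. \tag{9}$$

Next, we show that the real run tracks the oracle run.

**Lemma A.5.** *On $\mathcal G$, $\|\hat R_t-R_t\|\le\eta_t^2/2$ for all $t\le T$.*

*Proof:* Let $e_t=\max_{l\le t,\,x}|\hat\theta_l(x)-\theta_l(x)|$. Lemma A.1(i) gives $\|\hat R_t-R_t\|\le4Le_t/w=4T^2e_t$. It therefore suffices to show that $e_t\le\eta_t^2/(8T^2)$. This holds for $t=0$.

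Suppose it holds for $t$. Then the two gates of any point differ by at most $\eta_t/2$. The difference of the tests is multiplied by the real gate. When that gate is open, the difference is at most $6\eta_t/\gamma$ by (9). All factors in (4) lie in $[0,1]$, so
$$e_{t+1}\le e_t+\frac{\eta_t}2+\frac{6\eta_t}\gamma\le\frac{7\eta_t}\gamma=\frac{\eta_{t+1}^2}{8T^2}.\qquad∎$$

**Lemma A.6 (The Minimizer Survives).** *With probability $1-o(1)$, either $x^*\notin\mathcal X_0$, or all real gates and tests of $x^*$ equal one.*

*Proof:* Let $\Lambda_t$ bound the Lipschitz constants of the oracle activities $\theta_l(x)$, $l\le t$, as functions of $\Xi$.

We have $r_t(x)=\bar R_td_x$, where $\bar R_t=\mathbb E[R_t\mid x^*=x]$ lies between $0$ and $I$. Hence $\|d_x-r_t(x)\|\le\|d_x\|$, and $\ell_t(x)$ is $1$-Lipschitz. By (4) and Lemma A.1(i), we may take
$$\Lambda_0=\frac1{\gamma\sqrt L},\qquad\Lambda_{t+1}=\Lambda_t+\frac{4T^2\Lambda_t}{\eta_t}+\frac1{\gamma\sqrt L}.$$
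Thus $\Lambda_t=O(L^{-1/2})$.

Fix $x\in\mathcal X_0$. Apply (F1) to each coordinate of $R_td_x$ and sum. Lemma A.1(ii) gives the dimension-free bound
$$\mathbb E\big[\|R_td_x-r_t(x)\|^2\mid x^*=x\big]\le(4T^2\Lambda_t)^2=O(1/L).$$
By (3), we also have $\ell_t(x)\le f(x)-\langle D-b_x,r_t(x)\rangle$. Given $x^*=x$, the last inner product has mean zero and, by (F1), variance at most one. Finally, $\operatorname{Var}f(x^*)\le1$.

Chebyshev's inequality now shows that, outside an event of probability $o(1)$, $x^*\in\mathcal X_0$ implies
$$\|R_td_{x^*}-r_t(x^*)\|\le\eta_t/2,\qquad\ell_t(x^*)\le m+\gamma\sqrt L/2\qquad\text{for all }t.$$
On $\mathcal G$, Lemma A.5 then makes the real gates equal to one. Since $6\eta_t\le\gamma/2$, (9) does the same for the real tests. ∎

It remains to count the evaluations. Let $\sigma_t^i(x)=\|\Gamma_t^{1/2}d_x^i\|$. The points that are both uncertain and promising form the set
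$$\mathcal P_t=\Big\{x\in\mathcal X_0:\ \sum_i\sigma_t^i(x)\ge\frac\kappa2,\ \ \mu_t(x)-\sum_i\|b_x^i\|\sigma_t^i(x)\le m+12\gamma\sqrt L\Big\}.$$
Note that $\|b_x\|\le2\sqrt L$ on $\mathcal X_0$.

**Lemma A.7.** *With probability $1-o(1)$, $\sum_{x\in\mathcal P_t}\hat\omega_t(x)\le N^{\epsilon/2}$ for all $t$.*

*Proof:* Fix $t$ and condition on the data through round $t$. Suppose that the inequality fails.

For $x\in\mathcal P_t$, let $\alpha_i$ be the multiple of $\epsilon/(8p)$ such that $\alpha_i-\mathcal E_i(x)/L\in[\epsilon/(8p),\epsilon/(4p))$. Then
$$\sum_{j\ge i}\alpha_j\le\tau_i+\frac\epsilon4,\qquad\|b_x^i\|+\frac{\epsilon\sqrt L}{20p}\le\sqrt{2\alpha_iL}\le3\sqrt L. \tag{10}$$
There are $O(1)$ possible vectors $\alpha$. We keep only the points with one such vector, chosen so that their weight is $\Omega(N^{\epsilon/2})$. Set $M_i=\lceil N^{\alpha_i}\rceil$.

The blocks of $Z=\Gamma_t^{-1/2}(D-\hat D_t)$ are conditionally independent and standard Gaussian. We screen the points with blocks $i=p,p-1,\dots,1$, in this order. Stage $i$ will retain at least a fraction $1/(8M_i)$ of the weight. By (10), the weight $W$ entering stage $i$ then satisfies
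$$WN^{\tau_i}/M_i=\Omega(N^{\epsilon/4}). \tag{11}$$

If the points with $\sigma_t^i(x)<\gamma$ carry at least half of $W$, keep them. Otherwise, consider the other points and their unit vectors $z_x=\Gamma_t^{1/2}d_x^i/\sigma_t^i(x)$. Lemma A.4 gives $\Gamma_t^{1/2}\hat B_t\Gamma_t^{1/2}\preceq4I$, so
$$\sum_x\hat\omega_t(x)z_xz_x^\top\preceq4\gamma^{-2}N^{-\tau_i}I .$$
These points were selected independently of block $i$. By (11), Lemma A.3 applies with $M=M_i\ge N^{\epsilon/(8p)}$. Keep the set that it provides.

With conditional probability $1-o(1)$, some point $x$ survives all stages. On $\mathcal G$, it satisfies for every $i$
$$\langle D-\hat D_t,d_x^i\rangle\le-\Big(\|b_x^i\|+\frac{\epsilon\sqrt L}{20p}\Big)\sigma_t^i(x)+5\gamma\sqrt L .$$
This follows from (7) when $\sigma_t^i(x)<\gamma$, and from Lemma A.3 and (10) otherwise. Summing over $i$ and using $x\in\mathcal P_t$ gives
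$$f(x)\le m+\Big((12+5p)\gamma-\frac{\epsilon^2}{320p}\Big)\sqrt L\le m-\gamma\sqrt L .$$
Both $\mathcal G^c$ and $\{f(x^*)\le m-\gamma\sqrt L\}$ have probability $o(1)$. The supposed failure therefore has probability $o(1)$. ∎

**Lemma A.8 (Total Weight).** *With probability $1-o(1)$, $\sum_x\hat\omega_t(x)\le1+JN^{(J+1)/T+\epsilon/2}$ for all $t\le T$.*

*Proof:* For $t\le J$, the sum is at most $N^{t/T}$. Let $t>J$. Inactive points contribute at most one, so consider $x$ with $\hat\theta_t(x)>0$. All of its earlier real gates and tests are open.

The matrices $R_l$ decrease with $l$, and so do $\bar R_l=\mathbb E[R_l\mid x^*=x]$. Writing $r_l=r_l(x)$, we obtain
$$\sum_l\|r_l-r_{l+1}\|^2\le\sum_l\langle d_x,(\bar R_l-\bar R_{l+1})d_x\rangle\le1 .$$
Hence some $l\in\{t-J-1,\dots,t-2\}$ has $\|r_l-r_{l+1}\|\le\gamma$. We claim that $x\in\mathcal P_l$ on $\mathcal G$.

The open gate in round $l$ and (9) give $\|\Gamma_l^{1/2}(d_x-r_l)\|\le\gamma$. The open gate in round $l+1$ and Lemma A.4 give
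$$\|(I-\Gamma_l)^{1/2}r_l\|\le\gamma+2\eta_{l+1}+o(1)\le2\gamma .$$
In each block,
$$\|r_l^i\|\le\sigma_l^i(x)+\|\Gamma_l^{1/2}(d_x-r_l)^i\|+\|(I-\Gamma_l)^{1/2}r_l^i\| .$$
So $\|r_l^i\|\le\sigma_l^i(x)+\zeta_i$ for a vector $\zeta$ of Euclidean norm at most $3\gamma$. Since $\|r_l\|\ge\kappa$, it follows that $\sum_i\sigma_l^i(x)\ge\kappa-3\gamma\ge\kappa/2$.

By (8), $\langle\hat D_l,r_l\rangle\le4\gamma\sqrt L$. The open test gives $\hat\ell_l(x)\le m+2\gamma\sqrt L$. Therefore
$$\mu_l(x)-\sum_i\|b_x^i\|\sigma_l^i(x)\le\hat\ell_l(x)+\langle\hat D_l,r_l\rangle+3\gamma\|b_x\|\le m+12\gamma\sqrt L ,$$
which proves the claim.

Activities never increase, so $\hat\omega_t(x)\le N^{(J+1)/T}\hat\omega_l(x)$. Summing over the $J$ choices of $l$ and applying Lemma A.7 completes the proof. ∎

*Proof of Theorem 3.1:* The first point holds by the stopping rule and (5).

Fidelity $i$ is evaluated only to observe $\delta_i$ and, if $i<p$, $\delta_{i+1}$. Recall that $\tau_{i+1}\le\tau_i$. By (5) and Lemmas A.2 and A.8, with probability $1-o(1)$ the run without stopping uses
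$$O\big(L^2N^{\tau_i+(J+6)/T+\epsilon/2}\big)\le N^{\tau_i+\epsilon}$$
evaluations of fidelity $i$. In this case the stopping rule is never triggered.

Suppose also that $\mathcal G$ and the event of Lemma A.6 hold, that $x^*\in\mathcal X_0$, and that $f_0(x^*)\le c$. Then $\hat\theta_0(x^*)=1$. There are two cases.

- If $\|r_t(x^*)\|<\kappa$ for some $t<T$, then (9) and $\Gamma_T\preceq\Gamma_t$ give $\|\Gamma_T^{1/2}d_{x^*}\|\le\kappa+3\eta_t$.
- Otherwise $\hat\theta_T(x^*)=\hat\omega_T(x^*)=1$, and Lemma A.4 gives $\|\Gamma_T^{1/2}d_{x^*}\|^2\le4pN^{-3/T}$.

In both cases $\|\Gamma_T^{1/2}d_{x^*}\|\le\epsilon/4$. By (7) and the choice of $\hat x$,
$$f(\hat x)\le\mu_T(x^*)+2\sqrt L\,\|\Gamma_T^{1/2}d_{x^*}\|\le f(x^*)+\epsilon\sqrt L .\qquad∎$$

*Proof of Theorem 3.2:* Scale so that $m=-1$. The processes $U_i=\delta_i/\sqrt{s_i}$ are independent copies of $f$. The policy draws one more independent copy $U_0$ by itself. Let $a$ maximize (6), and put $a_0=(1-\sum_{i\ge1}a_i^2)^{1/2}$. The policy will minimize
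$$F=\sum_{i=0}^pa_iU_i,$$
which also has the law of $f$.

We first reduce the variance. By (F2), there is a net of at most $N^{\epsilon/2}$ points with canonical radius $\varrho=C\sqrt{2/(\epsilon L)}$. By averaging $O_s(L)$ evaluations of fidelities $i$ and $i-1$ and adding noise, the policy can observe $U_i(x)$ with noise variance exactly $\varrho^2$. It makes one such observation of each of $U_0,\dots,U_p$ at each net point, generating those of $U_0$ itself.

Given these observations, the $U_i$ are independent, with means $\bar U_i$ and a common covariance $k'$. Predicting from the nearest net point shows that $k'(x,x)\le2\varrho^2$. Conditionally, $F$ has the form (1), with
$$\delta_0'=a_0U_0+\sum_{i\ge1}a_i\bar U_i,\qquad\delta_i'=a_i(U_i-\bar U_i).$$
The kernels are $a_i^2k'$, so the constraints in (6) are exactly the kernel hypothesis of Corollary 3.1. Sieve needs only observations of the increments $\delta_i'$, and these are available with noise variance at most $\varrho^2$.

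Apply the corollary with $v^2=2\varrho^2$, $c=\infty$ and accuracy $\epsilon'\le\epsilon/2$. For large $N$, fidelity $i$ is evaluated at most $N^{\tau_i+\epsilon}$ times in total. With probability at least $1-\epsilon'$,
$$F(\hat x)\le\min F+2C\epsilon'/\sqrt\epsilon .$$

Two points at canonical distance $d$ have expected maximum $d/\sqrt{2\pi}$, so the canonical diameter is at most $\sqrt{2\pi}$. The range $\max F-\min F$ therefore has mean $2$ and, by (F1), variance at most $2\pi$. The Cauchy–Schwarz inequality on the failure event gives
$$\mathbb EF(\hat x)\le-1+\zeta,\qquad\zeta=2C\epsilon'/\sqrt\epsilon+4\sqrt{\epsilon'} .$$

Finally, let $y_i=-\mathbb EU_i(\hat x)$ for $i=0,\dots,p$. Every combination of the $U_i$ with a unit coefficient vector has expected minimum $-1$, so $\|y\|\le1$. We have just shown that $\sum_{i=0}^pa_iy_i\ge1-\zeta$. Hence $\|y-(a_0,\dots,a_p)\|^2\le2\zeta$, and
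$$-\mathbb Ef(\hat x)=\sum_{i\ge1}y_i\sqrt{s_i}\ge V(s,\tau)-\sqrt{2\zeta}.$$
Choose $\epsilon'$ so that $2\zeta\le\epsilon^2$. ∎

*Proof of Theorem 3.3:* Lemma A.3 with unit weights and arbitrarily small $\gamma$, together with (F1), gives $|m|\ge(1-o(1))\sqrt{2L}$. The standard bound $|m|\le\sqrt{2L}$ then gives $|m|\sim\sqrt{2L}$.

Fix $i$ and $\eta\in(0,1)$. Reveal $U_1,\dots,U_{i-1}$ to the policy. Count each evaluation of a fidelity $j\ge i$, and also the final output, as a query that reveals $Y(x)=(U_i(x),\dots,U_p(x))$ exactly. There are at most $M=N^{\tau_i+o(1)}$ queries.

The covariance explained by the queries is the same for every coordinate of $Y$. It has rank at most $M$ and is dominated by $k$, so its trace is at most $M\|k\|$. Call a point *reached* once the variance explained there exceeds $\eta$. At most $M\|k\|/\eta$ points are reached, and $\hat x$ is one of them.

Whether a query will reach $x$ is known before its answer arrives. Stop just before that answer, or at the end if $x$ is never reached. Let $\bar Y(x)$ be the posterior mean at this stopping time. Each coordinate of $\bar Y(x)$ is a martingale with conditionally Gaussian increments and total conditional variance at most $\eta$. It therefore exceeds $2\sqrt{\eta L}$ in magnitude with probability at most $2N^{-2}$.

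At the stopping time, $Y(x)-\bar Y(x)$ is conditionally centered Gaussian with covariance at most $I$. The expected number of reached points with $\|Y(x)-\bar Y(x)\|^2>2(\tau_i+\eta)L$ is thus at most
$$\frac{M\|k\|}\eta\,N^{-\tau_i-\eta+o(1)}=o(1).$$

Since $\eta$ is arbitrary, $\sum_{j\ge i}U_j(\hat x)^2\le(\tau_i+o_{\mathbb P}(1))\,2L$ for every $i$. By (6) and compactness, $-f(\hat x)\le(V(s,\tau)+o_{\mathbb P}(1))\sqrt{2L}$. Finally, $\mathbb E\max_xf(x)^2=O(L)$, so the bound passes to expectations. ∎
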